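# A dimension threshold for the Bernstein–von Mises theorem in discrete-data fiducial inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recently proposed fiducial argument for discrete data builds an exactly valid possibilistic inferential model (IM) and reports an inner probabilistic approximation of it. For one parameter this distribution has atoms. It was claimed to be asymptotically normal nonetheless, convergence in total variation was thought impossible, and the multi-parameter case was left open. We study these questions for lattice exponential families. With one parameter, the claimed normality is false: the limit is a normal density multiplied by an explicit sawtooth. Moreover, whatever efficient ranking is used, the fiducial distribution is asymptotically singular to the Bayesian posterior. With two or more parameters the obstruction disappears. After the likelihood ranking is altered on a set of sample points of probability $O(n^{-d/2}\log^7 n)$, there is an exactly calibrated fiducial distribution that satisfies the Bernstein–von Mises theorem in total variation at every parameter value.

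## 1 Introduction

Two things are asked of a fiducial distribution. Its credible sets should be confidence sets in every finite sample, and in large samples it should agree with the Bayesian posterior. The inferential model (IM) framework of Martin and Liu (2013) supplies the first. An IM reports a possibility contour whose level sets are exact confidence sets, and Martin (2025) proposed as fiducial distribution an *inner probabilistic approximation*, that is, a probability that gives these sets their nominal content. The contour is asymptotically Gaussian (Martin and Williams 2025), and for continuous data so is the uniform-kernel approximation (Martin 2025). Kim and Zhai (2026) and Raner (2026) develop the continuous case further.

Discrete data are harder. Exact two-sided p-values jump as the parameter moves, and they skip whole intervals of levels (Thulin and Zwanzig 2017). Martin and Patel (2026) showed that, for a scalar parameter, these gaps force atoms into the inner approximation. They went on to state a weak Bernstein–von Mises theorem, and to argue that the usual total variation form is unavailable. They also suggested that atoms are unavoidable and persist in higher dimensions, a case they left open. The present paper takes up each of these points.

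First, Section 3.1 finds the limit of the one-parameter fiducial distribution. It is not normal, so Theorem 4 of Martin and Patel (2026) fails, already for the binomial and Poisson models. The discrepancy matters: an equal-tailed 95% interval can have limiting coverage below one half.

Second, Section 3.2 proves that their intuition about atoms is right for one parameter, and for every efficient ranking. Any inner approximation has total variation distance tending to one from the Gaussian limit.

Our third and main contribution, in Section 4, is that the opposite holds in every dimension $d\ge2$. The contour is still close to a step function, with jumps of order $n^{-d/2}$. But a change of ranking that moves it by only polylogarithmically many jumps gives an exact inner approximation that merges with the Bayesian posterior in total variation. We do not know whether this small change can be omitted.

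Section 5 gives concluding remarks, and the proofs are in the Appendix.

## 2 Background

### 2.1 Possibility measures and inner approximations

Let $\mathbb T\subseteq\mathbb R^d$ be open. A *contour* is a Borel function $\pi:\mathbb T\to[0,1]$ with supremum 1. As in Martin and Patel (2026), a probability $\mathsf Q$, the law of a random point $\vartheta$, is an *inner approximation* of $\pi$ if $\mathsf Q(H)\le\sup_H\pi$ for all Borel $H$ and
$$\mathsf Q\{\pi(\vartheta)\le\pi(\theta)\}=\pi(\theta),\qquad\theta\in\mathbb T.\tag{1}$$

A discontinuous contour can lack an inner approximation for a trivial reason: the top of a gap in its range may be approached but not attained. An arbitrarily small adjustment cures this. Given a probability $\mathsf G$, an *$\varepsilon$-rounding* of $\pi$ is a contour $\pi^+$ that is a non-decreasing function of $\pi$ and satisfies
$$\pi\le\pi^+\le\pi+\varepsilon,\qquad \mathsf G(\pi^+\ne\pi)\le\varepsilon .$$

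The next lemma reduces our questions to the distribution of $\pi(\vartheta)$ under $\mathsf G$. Total variation distance is written $d_{\rm TV}$.

**Lemma 1.** *Let $\pi$ be a contour with range $\mathcal R$.*

*(a) $\mathsf Q$ is an inner approximation if and only if $\pi(\vartheta)$ has distribution function $F(\alpha)=\sup\{a\in\mathcal R:a\le\alpha\}$, with $\sup\varnothing=0$. Its law is then Lebesgue measure on $\mathcal R$ plus a purely atomic measure.*

*(b) Let $e=d_{\rm TV}\{\mathsf G\circ\pi^{-1},\mathsf{Unif}(0,1)\}$. If $\pi$ has an inner approximation, then it has one within distance $e$ of $\mathsf G$. In any case, for each $\varepsilon>0$, some $\varepsilon$-rounding of $\pi$ has an inner approximation within distance $e+\varepsilon$ of $\mathsf G$.*

### 2.2 Possibilistic IMs for lattice data

Let $W_1,\dots,W_n$ be iid on $\mathbb Z^d$ with mass function $c(w)\exp\{\langle\theta,w\rangle-A(\theta)\}$. Assume that the natural parameter space $\mathbb T$ is open and that the support lies in no coset of a proper subgroup of $\mathbb Z^d$. After an affine change of coordinates, this covers the binomial, Poisson, negative binomial and multinomial models. It also covers log-linear models for contingency tables, and logistic or Poisson regression on a replicated integer design.

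The sufficient statistic $X=\sum_iW_i$ has distribution $\mathsf P_\theta$ and mass function $p_\theta$, and the true parameter is $\Theta$. A *ranking* is a function $\rho(x,\theta)$, Borel in $\theta$, such that the sets $\{y:\rho(y,\theta)>\rho(x,\theta)\}$ are finite. Its IM has contour
$$\pi_x(\theta)=\mathsf P_\theta\{\rho(X,\theta)\le\rho(x,\theta)\}.\tag{2}$$
The default ranking is the relative likelihood $R(x,\theta)=p_\theta(x)/\sup_{\theta'}p_{\theta'}(x)$, whose contour we denote by $\pi_x^R$. For every ranking,
$$\mathsf P_\theta\{\pi_X(\theta)\le\alpha\}\le\alpha\qquad\text{for all }n,\theta,\alpha,\tag{3}$$
and rounding preserves this. So the credible sets $\{\pi_x>\alpha\}$ of an inner approximation are exact confidence sets.

With probability tending to one the maximum likelihood estimator $\hat\theta_x$ exists, and we consider only such $x$. Put
$$\Sigma_x=\nabla^2A(\hat\theta_x),\qquad t_x(\theta)=(n\Sigma_x)^{1/2}(\theta-\hat\theta_x).$$
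Let $\mathsf G_x$ be $\mathsf N\{\hat\theta_x,(n\Sigma_x)^{-1}\}$ conditioned to $\mathbb T$. Roundings of $\pi_x$ are always relative to $\mathsf G_x$. For any prior with a density that is positive and continuous at $\Theta$, the posterior merges with $\mathsf G_X$ in total variation (van der Vaart 1998, Ch. 10).

Let $\varphi$ be the standard normal density and $\gamma(r)=\Pr\{\mathsf{ChiSq}(d)\ge r^2\}$. Call a sequence of IMs *efficient* at $\Theta$ if, for each fixed $u$ and $\theta_u=\Theta+n^{-1/2}u$,
$$\pi_X(\theta_u)-\gamma(|t_X(\theta_u)|)\to0\quad\text{in }\mathsf P_\Theta\text{-probability}.$$
This is a pointwise form of the conclusion of Martin and Williams (2025). It holds for $\pi^R$; see (7) below.

## 3 Models with one parameter

### 3.1 The limit of the likelihood-based solution

Martin and Patel (2026) use the inner approximation of the least unimodal majorant of $\pi_x^R$. Its limit depends on the slope of the variance function,
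$$\kappa=A'''(\Theta)/A''(\Theta).$$
This equals $1$ for the Poisson model and $1-2p$ for the binomial model with success probability $p$. Write $\operatorname{frac}(u)=u-\lfloor u\rfloor$.

**Theorem 1.** *Let $d=1$ and $\kappa\ne0$. Let $\mathsf Q_x$ be any inner approximation of $\pi^R_x$ or of its least unimodal majorant. Then the law of $t_X(\vartheta)$ under $\mathsf Q_X$ converges weakly, in $\mathsf P_\Theta$-probability, to the law with density*
$$f_\kappa(z)=2\varphi(z)\operatorname{frac}(2\kappa z|z|),\qquad z\in\mathbb R.$$

The reason is that the contour consists of two staircases with nearly flat steps, one on each side of the mode. By Lemma 1(a), a step receives mass equal to its height above the next lower step *on either side*. The two staircases differ by only $O(n^{-1/2})$, but this is also the size of a stair. Their offset therefore decides how mass is shared between the sides.

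This also locates the gap in the argument of Martin and Patel (2026). The map from contours to distribution functions is continuous within the class of symmetric contours. It is not continuous at a symmetric contour that is approached by asymmetric staircases.

For the binomial model with $p=0.6$, the limiting mass to the left of the maximum likelihood estimator is
$$0.4-\sum_{k\ge1}\Pr\{\mathsf{ChiSq}(1)\ge2.5k\}\approx0.25.$$
As $\kappa\to0$ from either side, $f_\kappa$ tends to a half-normal density. So for $p$ near but unequal to $1/2$, the equal-tailed $1-\alpha$ interval has limiting coverage near $(1-\alpha)/2$. The level sets of the contour remain valid, by (3).

### 3.2 No ranking removes the atoms

One might hope that another ranking would do better. In total variation, none does.

**Theorem 2.** *Let $d=1$, and let the IMs (2) be efficient at $\Theta$. Let $\mathsf Q_x$ be any inner approximation of $\pi_x$, or of an $\varepsilon_n$-rounding of it with $\varepsilon_n\to0$. Then*
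$$d_{\rm TV}(\mathsf Q_X,\mathsf G_X)\to1\quad\text{in }\mathsf P_\Theta\text{-probability}.$$
*Without rounding, the non-atomic part of $\mathsf Q_X$ gives vanishing mass to $\{\theta:n^{1/2}|\theta-\Theta|\le K,\ \pi_X(\theta)<1\}$ for each $K$.*

Between jumps, the slope of the contour is the slope of a power function at the null. An efficient two-sided test is asymptotically unbiased, so this slope vanishes on the local scale, and the contour must do nearly all of its descending by jumps.

The form (2) is essential here. The contour behind the Clopper–Pearson intervals is continuous, but it is not of this form and can be uniformly improved (Blaker 2000).

## 4 Models with two or more parameters

When $d\ge2$, the contour is again nearly flat between jumps, so each single ray from the mode misses almost all levels. But there is now a continuum of rays, and a level missed by one may be reached by others. Total variation convergence requires that the levels be covered *evenly*, down to arbitrarily fine scales. We show that a very small disturbance of the ranking guarantees this.

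For $E\subset\mathbb Z^d$, let $\pi_x^E$ be the contour (2) for the ranking
$$\rho(y,\theta)=\begin{cases}R(y,\theta)^2,&y\in E,\\ R(y,\theta),&y\notin E.\end{cases}$$
It equals 1 at $\hat\theta_x$ and satisfies (3).

**Theorem 3.** *Let $d\ge2$. There are non-random finite sets $E_n\subset\mathbb Z^d$ with the following properties.*

*(a) For $x\notin E_n$,*
$$0\le\pi^{E_n}_x(\theta)-\pi^R_x(\theta)\le\mathsf P_\theta(E_n)=O(n^{-d/2}\log^7n),$$
*uniformly for $\theta$ in compact sets. In particular, the IM is efficient at every $\Theta$.*

*(b) For every $\Theta$, the law of $\pi_X^{E_n}(\vartheta)$ under $\mathsf G_X$ converges to $\mathsf{Unif}(0,1)$ in total variation, in $\mathsf P_\Theta$-probability.*

*(c) Let $\varepsilon_n>0$ tend to zero, as fast as desired. Some $\varepsilon_n$-rounding of $\pi_x^{E_n}$ has an inner approximation $\mathsf Q^\star_x$ such that, for every $\Theta$,*
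$$d_{\rm TV}(\mathsf Q^\star_X,\mathsf G_X)\to0\quad\text{in }\mathsf P_\Theta\text{-probability}.$$
*No rounding is needed at those $x$ for which $\pi_x^{E_n}$ has an inner approximation at all.*

Thus $\mathsf Q_x^\star$ is exactly calibrated and involves no randomization. Its atoms have vanishing total mass, and it agrees asymptotically with the Bayesian posterior on all hypotheses at once. Together with Theorem 2, this gives the threshold.

**Corollary 1.** *A lattice exponential family admits an efficient IM of the form (2) that has, after a vanishing rounding, an inner approximation satisfying the Bernstein–von Mises theorem in total variation, if and only if $d\ge2$.*

The substance of Theorem 3 is part (b). We first draw $E$ at random and treat three ranges of scales.

- Above the size of a jump, the levels are evenly covered without any perturbation, because the hyperplanes carrying the jumps cross transversally. The overlap estimate is of the kind used by Córdoba (1977).
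- From the size of a jump down to a much smaller power of $n$, the perturbation puts different rays out of step. We use the Fourier second-moment method familiar from projection theorems and local times (Kaufman 1968; Berman 1969).
- Below that scale, the perturbation gives most flat pieces a slight slope, which suffices.

The local lemma of Erdős and Lovász (1975) then produces one set $E_n$ that works for all $\Theta$.

## 5 Conclusion

For one-parameter discrete models, the atoms of the IM's inner approximation do not fade with the sample size. They make it singular to the posterior and, for the likelihood ranking, they distort even its weak limit. With two or more parameters, exact calibration and Bayesian large-sample behavior are compatible.

Theorem 3 is an asymptotic existence result, and the exponent 7 has not been optimized. The main question left open is whether $E_n$ can be empty. Lemma 2 below shows that the unaltered contour covers its levels evenly down to resolution $n^{-d/2}\log n$. Going further appears to require equidistribution, modulo fixed integers, of the number of lattice points in a moving convex body. Regression with continuous covariates is also outside our results.

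## A Proofs

### A.1 Local coordinates

Fix a compact $\mathcal K\subset\mathbb T$. All estimates below are uniform over $x$ with $\hat\theta_x\in\mathcal K$. Put
$$h=n^{-1/2},\qquad t=t_x(\theta),\qquad s=h\Sigma_x^{-1/2}(y-x).$$
Then $s$ ranges over a lattice of mesh $O(h)$ and covolume $v\asymp h^d$. Write $p_t(s)$ for $p_\theta(y)$. Let $a(t)=-\log R(x,\theta)$, and let $a^*$ be its convex conjugate. Direct calculation gives
$$D(s,t):=-\log R(y,\theta)=a(t)+a^*(s)-\langle s,t\rangle,\qquad p_t(s)=p_0(s)e^{\langle s,t\rangle-a(t)}.\tag{4}$$
Both $a$ and $a^*$ vanish to first order at the origin. On bounded sets they equal $|\cdot|^2/2+O(h)$, together with all derivatives. The likelihood-based contour is
$$\pi(t)=1-\sum_{s\in B(t)}p_t(s),\qquad B(t)=\{s:D(s,t)<a(t)\}=\{s:\langle s,t\rangle>a^*(s)\}.\tag{5}$$
By convexity, $B(t)$ lies in a fixed ball when $t$ is bounded.

We use the local Edgeworth expansion (Bhattacharya and Rao 1976, Theorem 22.1). For each $m$, uniformly in $y$,
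$$p_\theta(y)=\det\{n\nabla^2A(\theta)\}^{-1/2}\varphi(z)\Big\{1+\sum_{j=1}^{2m}h^jP_j(z)\Big\}+O(n^{-m}).$$
Here $z$ is the standardized value of $y$, the $P_j$ are polynomials with coefficients continuous in $\theta$, and $P_1$ is odd. The expansion is uniform for $\theta$ in compact sets. Indeed, its proof uses only bounds on the moments, on the inverse covariance, and on the characteristic function away from $2\pi\mathbb Z^d$, and these are uniform by continuity. With (4) it gives, on bounded sets,
$$p_t(s)=v\{\varphi(s-t)+h\,e_n(s,t)\}+O(n^{-m}),\tag{6}$$
where $e_n$ is smooth and each of its derivatives is bounded uniformly in $n$.

Suppose that $|t|$ is bounded away from $0$ and $\infty$. Since $D(s,t)=|s-t|^2/2+O(h)$, the set $B(t)$ lies between the balls with center $t$ and radii $|t|\pm O(h)$. Comparing sums with integrals,
$$\pi(t)=\gamma(|t|)+O(h),\qquad\sum_{s\in B(t)}\nabla_t\,p_t(s)=O(h).\tag{7}$$

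### A.2 Proof of Lemma 1

(a) The event $\{\pi\le\alpha\}$ is a countable increasing union of events $\{\pi\le a\}$ with $a\in\mathcal R$, so (1) forces the distribution function $F$. Conversely, $F(a)=a$ on $\mathcal R$ gives (1), and $F(\alpha)\le\alpha$ gives $\mathsf Q(H)\le F(\sup_H\pi)\le\sup_H\pi$.

The law $\nu$ of $\pi(\vartheta)$ is the image of Lebesgue measure under the quantile function $F^{-1}$. It is carried by the analytic, hence measurable, set $\mathcal R$. The map $F^{-1}$ fixes the positive points of $\mathcal R$. If $u\notin\mathcal R$ and $a=F^{-1}(u)\in\mathcal R$, then $F(a-)\le u<a=F(a)$, so $a$ is an atom. This proves the decomposition.

(b) Let $\mathsf Q_0$ be an inner approximation and put $\lambda=\mathsf G\circ\pi^{-1}$. Let $\lambda_0$ be the largest measure dominated by both $\lambda$ and $\mathsf{Unif}(0,1)$. It has mass $1-e$ and is carried by $\mathcal R$, so $\lambda_0\le\nu$ by (a). Define
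$$d\mathsf Q=\frac{d\lambda_0}{d\lambda}(\pi)\,d\mathsf G+\Big\{1-\frac{d\lambda_0}{d\nu}(\pi)\Big\}\,d\mathsf Q_0.$$
Then $\mathsf Q\circ\pi^{-1}=\nu$, and $\mathsf Q$ shares mass $1-e$ with $\mathsf G$. This proves the first claim.

For the second, Lusin's theorem gives a compact $S$, with $\mathsf G(S^c)\le\varepsilon$, on which $\pi$ is continuous. Partition $[0,1]$ into finitely many intervals $I$ of length at most $\varepsilon$. In each nonempty $I\cap\mathcal R$, choose its maximum or, failing that, a sequence increasing to its supremum. Let $\mathcal C$ be the union of these values and $\pi(S)$.

The set $\mathcal C$ is closed under decreasing limits. So $m(u)=\min\{c\in\mathcal C:c\ge u\}$ exists for $u<1$ and for $u\in\mathcal R$, and $\pi^+=m\circ\pi$ is an $\varepsilon$-rounding with range $\mathcal C$. There is a Borel map $g$ on $\mathcal C$ with $\pi(g(c))=c$: on $\pi(S)$ take the lexicographically least preimage in $S$, and note that the rest of $\mathcal C$ is countable. For uniform $U$, the law of $g(m(U))$ is an inner approximation of $\pi^+$ by (a). Now apply the first claim to $\pi^+$. ∎

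### A.3 Proof of Theorem 1

It suffices to treat non-random $x=x_n$ with $\hat\theta_x\to\Theta$. Here the lattice is $v\mathbb Z$ and $\theta=\hat\theta_x+vt$. Fix a large $K$, put $z_k=kv/2$, and consider $k$ with $z_k\le K+1$.

The numbers $\tau_k=a^*(kv)/(kv)=z_k+O(v)$, with $\tau_0=0$, are increasing. By (5), $B(t)=\{v,2v,\dots,kv\}$ on the step $I_k^+=(\tau_k,\tau_{k+1}]$. Define the steps $I_k^-$ to the left of the origin in the same way.

For $t\in I_k^\pm$, the law $p_t$ has mean and variance
$$a'(t)=\pm z_k+O(v),\qquad a''(t)=1\pm\kappa vz_k+o(v).$$
Sum the Edgeworth expansion over $B(t)$ by the midpoint rule, which has error $O(v^2)$. The resulting integral is over an interval of half-length $z_k$ whose center is within $O(v)$ of the mean. Since $\varphi$ is even and $P_1$ is odd, the offset of the center and the skewness term each contribute $O(v^2)$. Hence
$$\pi(t)=\gamma\{z_k\,a''(t)^{-1/2}\}+O(v^2).$$
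In terms of the depth $L=(2/v)\gamma^{-1}(\pi)$, this says that, uniformly,
$$L(t)=k\mp\kappa z_k^2+o(1),\qquad t\in I_k^\pm.\tag{8}$$

Fix $[z',z'']\subset(0,\infty)$ on which $2\kappa z^2$ is never an integer. Chernoff's bound gives $\pi(t)\le2e^{-a(t)}$, and $a$ is convex. So, if $K$ is large, $\pi(t)<\gamma(z''+1)$ for all $|t|\ge K$ and large $n$. By (8), successive steps on one side have depths $1+o(1)$ apart. It follows that the unimodal majorant also satisfies (8) when $z_k\le z''+\frac12$, and has at least as great a depth further out. What follows therefore applies to both contours.

Let $z_k\in[z',z'']$. A left step $I_j^-$ whose depth is within 2 of that of $I_k^+$ has $j=k+O(1)$. The difference of the two depths is then
$$j-k+2\kappa z_k^2+o(1).$$
Thus the depths on $I_k^+$ form a cluster of diameter $o(1)$ that is bounded away from all other depths. The next deeper cluster belongs to a left step and lies at distance $\operatorname{frac}(2\kappa z_k^2)+o(1)$. By Lemma 1(a), $\mathsf Q_x(I_k^+)$ is the difference between the suprema of the contour on these two steps. Since $\gamma'=-2\varphi$,
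$$\mathsf Q_x(I_k^+)=\frac v2\,\big\{2\varphi(z_k)\operatorname{frac}(2\kappa z_k^2)+o(1)\big\}.$$

The $z_k$ have spacing $v/2$, so $\mathsf Q_x\{t\in[z',z'']\}\to\int_{z'}^{z''}f_\kappa$. The same argument on the left replaces $\kappa$ by $-\kappa$. Finally, $f_\kappa(z)+f_\kappa(-z)=2\varphi(z)$ almost everywhere, so $f_\kappa$ has total mass one. The intervals considered exhaust this mass, and weak convergence follows. ∎

### A.4 Proof of Theorem 2

Let $Z_u$ be $X$ standardized under $\mathsf P_{\theta_u}$. By efficiency and contiguity, $(Z_u,\pi_X(\theta_u))$ converges in law under $\mathsf P_{\theta_u}$ to $(Z,\gamma(|Z|))$, with $Z$ standard normal. Define
$$b_n(u)=\sup_\alpha\big|\mathsf E_{\theta_u}[Z_u\,1\{\pi_X(\theta_u)>\alpha\}]\big|\le1.$$
The $Z_u$ are uniformly integrable, $\gamma(|Z|)$ has a continuous law, and $\mathsf E[Z\,1\{\gamma(|Z|)>\alpha\}]=0$ for all $\alpha$. Passing to convergent subsequences of near-maximizing $\alpha$, we get $b_n(u)\to0$ for each $u$.

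Fix $x$, and partition $[-K,K]$ into countably many Borel sets $U_B$ according to the value of the finite set
$$B=\{y:\rho(y,\theta_u)>\rho(x,\theta_u)\}=\{y:\pi_y(\theta_u)>\pi_x(\theta_u)\}.$$
On $U_B$ the contour equals the analytic function $f_B(u)=1-\mathsf P_{\theta_u}(B)$, and
$$|f_B'(u)|=A''(\theta_u)^{1/2}\,|\mathsf E_{\theta_u}[Z_u1\{X\in B\}]|\le Cb_n(u).$$
The image $f_B(U_B)$ has Lebesgue measure at most $\int_{U_B}|f_B'|$. So, with $I_n=\{\theta_u:|u|\le K\}$,
$$\sup_x\operatorname{Leb}\{\pi_x(I_n)\}\le C\int_{-K}^Kb_n(u)\,du\to0.\tag{9}$$

Let $H$ be the part of $I_n$ on which $\pi_x<1$ and the rounding has no effect. On $H$ the set $B$ is nonempty and omits $x$, so $f_B$ is non-constant by completeness of the exponential family. Hence $\pi_x$ takes each value only countably often on $H$.

Let $N\subset H$ be the countable set on which the contour's value is an atom of the law in Lemma 1(a). That lemma and (9) give $\mathsf Q_x(H\setminus N)\to0$, which proves the second assertion.

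Efficiency gives $\mathsf P_\Theta\{\pi_X(\theta_u)=1\}\to0$ for each $u$. By Fubini's theorem, $\mathsf G_X(H\setminus N)=\mathsf G_X(I_n)-o(1)$ in probability. Letting $K\to\infty$ proves the first assertion. ∎

### A.5 Proof of Theorem 3

**Setup.** Fix $\mathcal K$ and an annulus $\mathcal A=\{K^{-1}\le|t|\le K\}$. Constants may depend on both. Only points $s$ in a fixed ball will matter, and sums are restricted to it. Put
$$\ell=\log n,\qquad M=\ell^7,\qquad\beta=Mh^d\asymp Mv,\qquad\delta=\ell v,\qquad\delta_0=v^4.$$
Put each lattice point in $E$ independently with probability $\beta$, and write $\mathbb E$ for expectation over $E$. Define
$$\pi^E(t)=\pi(t)+\sum_{s\in E}w_t(s),\qquad w_t(s)=p_t(s)\,1\{a(t)/2\le D(s,t)<a(t)\}.$$
This is the contour of Theorem 3 whenever $x\notin E$. The support of $w_t$ is the shell
$$S(t)=\{s:|t|/\sqrt2\le|s-t|\le|t|\},$$
up to an error $O(h)$ in the radii.

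Write $t=e^u\omega$, with $d\omega$ the uniform probability on the sphere. Under the standard Gaussian law $\mathsf G$, the variable $u$ has density $q(u)=-\frac{d}{du}\gamma(e^u)$. Let $\mu^E_\omega$ be the image of $q(u)\,du$ on $J=[-\log K,\log K]$ under
$$f(u)=\pi^E(e^u\omega).$$
Let $\mu$ be Lebesgue measure on $[\gamma(K),\gamma(1/K)]$, let $k_\delta$ be the uniform density on $[0,\delta]$, and let $\|\cdot\|$ be the total variation norm. Our first goal is to show that, uniformly in $x$,
$$\mathbb E\,Z(x)\to0,\qquad\text{where}\quad Z(x)=\Big\|\int\mu_\omega^E\,d\omega-\mu\Big\|.\tag{10}$$

Along a ray, $D(s,t)-a(t)$ is affine in $|t|$ and $2D(s,t)-a(t)$ is strictly convex. So each $s$ causes at most three jumps of $f$ and contributes $O(v)$ to its variation.

**Lemma 2 (coarse scales).** *$\mathbb E\int\|\mu_\omega^E*k_\delta-\mu\|\,d\omega\to0$. The same holds with $E=\varnothing$.*

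*Proof.* For $s\ne0$ put $b_s=s/a^*(s)$, so that $B(t)=\{s:\langle b_s,t\rangle>1\}$. For $0<\eta<1$ let
$$N_\eta(t)=\eta^{-1}\sum_sp_t(s)\,1\{e^{-\eta}<\langle b_s,t\rangle\le1\}.$$
The sum is over $B(e^\eta t)\setminus B(t)$. By (7), the function $t'\mapsto\sum_{s\in B(e^\eta t)}p_{t'}(s)$ has gradient $O(h)$ at $e^\eta t$, and its Hessian is bounded. Therefore
$$N_\eta(t)=\frac{\pi(t)-\pi(e^\eta t)}{\eta}+O(h+\eta)=q(u)+O(\eta+h/\eta).\tag{11}$$
Let $\eta_n=v\sqrt\ell$. We claim that
$$\lim_{\eta\to0}\limsup_{n\to\infty}\int_{\mathcal A}|N_{\eta_n}-N_\eta|\,dt=0.\tag{12}$$

The terms with $|s|\le\zeta$ contribute $O(\zeta^d)$ to this integral. For the remaining terms, constants may depend on $\zeta$. On $|s|>\zeta$, the map $s\mapsto b_s$ is within $O(h)$ of the inversion $2s/|s|^2$ in Lipschitz norm. So $|b_s|\asymp1$ and $|b_s-b_{s'}|\gtrsim|s-s'|$. Put
$$\psi(z)=\eta_n^{-1}1\{e^{-\eta_n}<z\le1\}-\eta^{-1}1\{e^{-\eta}<z\le1\}.$$
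For large $n$, $\psi$ is supported in $[1-\eta,1]$, with $\int|\psi|\le2$ and $|\int\psi|\le\eta$. Let $\chi\ge0$ be a smooth cutoff equal to 1 on $\mathcal A$. The remaining terms have squared $L^2(\mathcal A)$ norm at most $v^2\sum_{s,s'}I(s,s')$, where
$$I(s,s')=\int\chi(t)\,\frac{p_t(s)p_t(s')}{v^2}\,\psi(\langle b_s,t\rangle)\,\psi(\langle b_{s'},t\rangle)\,dt.$$

Clearly $I(s,s)\lesssim1/\eta_n$. For $s\ne s'$, consider two of the slabs involved, of widths $\eta_1\le\eta_2$, which meet in the support of $\chi$. Write $b_{s'}=cb_s+b^\perp$ with $b^\perp$ orthogonal to $b_s$. Evaluating at a common point gives $|c-1|\lesssim\eta_2+|b^\perp|$, and hence
$$|s-s'|\lesssim\eta_2+|b^\perp|.\tag{13}$$
Within the support of $\chi$, the slabs overlap in volume
$$\lesssim\eta_1\min(1,\eta_2/|b^\perp|)\lesssim\eta_1\eta_2/|s-s'|.$$
Thus $|I(s,s')|\lesssim1/|s-s'|$.

If $|s-s'|\ge\zeta'$ and $\eta$ is small enough, then by (13) either $I(s,s')=0$ or $|b^\perp|\gtrsim\zeta'$. In the latter case, take the two linear forms as coordinates and integrate out the others. This gives
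$$I(s,s')=\iint\psi(z)\psi(z')g(z,z')\,dz\,dz',$$
where $g$ and its gradient are bounded in terms of $\zeta'$. Comparing $g$ with $g(1,1)$ shows that $|I(s,s')|\le C_{\zeta'}\eta$. Altogether,
$$v^2\sum_{s,s'}I(s,s')\lesssim\ell^{-1/2}+(\zeta')^{d-1}+C_{\zeta'}\eta.$$
Let $n\to\infty$, and then let $\eta$, $\zeta'$ and $\zeta$ tend to zero in that order. Since $d\ge2$, this proves (12).

Now let $\bar f(u)=\eta_n^{-1}\int_u^{u+\eta_n}f$. The part of $f$ due to $E$ has expected variation and expected supremum $O(\beta)$. So (11) and (12) give
$$\mathbb E\iint_J|\bar f'+q|\,du\,d\omega\to0.$$
For Borel $g$ with $|g|\le1$, substitution gives
$$\Big|\int_Jg(\bar f)\,q\,du-\int_{\bar f(\log K)}^{\bar f(-\log K)}g\Big|\le\int_J|\bar f'+q|\,du.$$
By (7), the image of $q\,du$ under $\bar f$ therefore tends to $\mu$ in norm, on average over $E$ and $\omega$.

Finally, $f$ has variation $O(1)$, so $\int_J|f-\bar f|\lesssim\eta_n$. After convolution with $k_\delta$, the images under $f$ and $\bar f$ differ in norm by $O(\eta_n/\delta)=O(\ell^{-1/2})$. ∎

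The middle scales need a bound on characteristic functions at frequencies far above $1/v$.

**Lemma 3.** *There is $c>0$ such that, for large $n$, all $t,t'\in\mathcal A$ with $r=|t-t'|\ge\delta_0$, and all $|\xi|\le n^{5d}$,*
$$v\sum_s\big[1-\cos\xi\{w_t(s)-w_{t'}(s)\}\big]\ge c\min\{1,(\xi vr)^2\}.$$

*Proof.* If not, the ratio of the left side to the minimum tends to zero along some sequence. We may assume that $t$, $t'$, $(t-t')/r$ and $\Sigma_x$ converge along it.

If $t$ and $t'$ have the same limit, choose a closed ball $U$ interior to the limiting shell. Otherwise the two limiting shells have different centers, and we choose $U$ interior to one and disjoint from the other. In either case, (6) gives
$$w_t-w_{t'}=vr\,F_n+O(n^{-m})\quad\text{on }U,$$
where $m$ is as large as we like and $F_n\to F$ with all derivatives. The limit $F$ is a directional derivative of a translate of $\varphi$, or a nonzero multiple of such a translate.

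Let $e=\Sigma_x^{-1/2}(1,0,\dots,0)^\top$, so that $he$ is a lattice vector, and let $k=10d+1$. The function $F$ is analytic and nonzero, and it decays along every line. So its $k$th derivative in the limiting direction of $e$ cannot vanish on all of $U$. After shrinking $U$, we have $|\partial_e^kF_n|\asymp1$ there.

Put $\lambda=|\xi|vr\le n^{5d}$, so that $\lambda^{-1/k}/h\to\infty$. For a small fixed $c_0$, we can therefore choose an integer $j$ with
$$\tfrac12c_0\min(1,\lambda^{-1/k})\le jh\le c_0\min(1,\lambda^{-1/k}).$$
Take the $k$th finite difference of $\xi(w_t-w_{t'})$ with step $jhe$, starting from a lattice point in the ball concentric with $U$ of half its radius. By the mean value theorem, its modulus is of exact order $\lambda(jh)^k$; the term $O(|\xi|n^{-m})$ is negligible for large $m$ because $r\ge\delta_0$. So the modulus lies between $c_1\min(1,\lambda)$ and $1$.

Consequently, one of the $k+1$ values involved is at distance at least $2^{-k}c_1\min(1,\lambda)$ from $2\pi\mathbb Z$. There are $\gtrsim1/v$ starting points, and each lattice point is used at most $k+1$ times. This contradicts the choice of the sequence. ∎

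**Lemma 4 (middle scales).** *$\mathbb E\big\|\big(\int\mu^E_\omega\,d\omega\big)*(k_{\delta_0}-k_\delta)\big\|\to0$.*

*Proof.* We first discard the places where the unperturbed contour lingers. Call an interval $I=[j\delta,(j+1)\delta)$ *heavy* for $\omega$ if $\mu_\omega^\varnothing(I)>4\delta$. In that case $\mu_\omega^\varnothing*k_\delta-\mu$ gives mass at least $\mu^\varnothing_\omega(I)/2$ to $I+[0,\delta]$. The heavy intervals thus have total mass at most $4\|\mu_\omega^\varnothing*k_\delta-\mu\|$.

Let $\mathcal G$ be the set of $t=e^u\omega\in\mathcal A$ for which $\pi(t)$ is not in a heavy interval. This set does not depend on $E$, and $\mathsf G(\mathcal A\setminus\mathcal G)\to0$ by Lemma 2. Integrating over the rays that pass within $r$ of $t$,
$$\mathsf G\{t'\in\mathcal G:|t'-t|\le r,\ |\pi(t')-\pi(t)|\le b\}\lesssim r^{d-1}b,\qquad b\ge\delta.\tag{14}$$

Let $\lambda$ be the image of $\mathsf G|_{\mathcal G}$ under $\pi^E$, and put $g=k_{\delta_0}-k_\delta$. Since $\lambda*g$ is supported in $[0,2]$, it suffices to prove that
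$$\mathbb E\|\lambda*g\|_{L^2}^2=\iint_{\mathcal G^2}\mathbb E\,H(\Delta)\;d\mathsf G(t)\,d\mathsf G(t')\to0.\tag{15}$$
Here $\Delta=\pi^E(t)-\pi^E(t')$ and $H(z)=\int g(z+z')g(z')\,dz'$. The function $H$ is supported in $[-\delta,\delta]$, and
$$|H|\le\delta_0^{-1},\qquad0\le\hat H(\xi)\lesssim\min\{1,(\delta\xi)^2,(\delta_0\xi)^{-2}\}.$$
Pairs with $r=|t-t'|<\delta_0$ contribute $O(\delta_0^{d-1})$ to (15). For the other pairs we use two estimates, in which the $o(1)$ terms are uniform.

*First estimate.* By independence and Lemma 3, for $|\xi|\le n^{5d}$,
$$|\mathbb E\,e^{i\xi\Delta}|\le\exp\Big(-\beta(1-\beta)\sum_s\big[1-\cos\xi\{w_t(s)-w_{t'}(s)\}\big]\Big)\le e^{-cM}+e^{-c\sigma^2\xi^2},$$
where $\sigma=\sqrt M\,vr$. In the Fourier inversion formula for $\mathbb E H(\Delta)$, the term $e^{-cM}$ contributes $O(e^{-cM}/\delta_0)$. The frequencies above $n^{5d}$ contribute $O(\delta_0^{-2}n^{-5d})=O(n^{-d})$. Hence
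$$|\mathbb E\,H(\Delta)|\lesssim\sigma^{-1}\min\{1,(\delta/\sigma)^2\}+o(1).\tag{16}$$

*Second estimate.* The independent summands of $\Delta$ are $O(v)$. The supports of $w_t$ and $w_{t'}$ differ in $O\{(r+h)/v\}$ points, and $|w_t-w_{t'}|\lesssim vr$ on their intersection. So
$$\operatorname{Var}\Delta\lesssim\beta v(r+h)\lesssim v^2(Mr+1).$$
Put $b(r)=v\ell(\sqrt{Mr}+\ell)\ge\delta$. By Bernstein's inequality, $|\Delta-\mathbb E\Delta|\le b(r)$ except with probability $2e^{-c\ell^2}$.

Next, $\sum_sw_t(s)=\gamma(|t|/\sqrt2)-\gamma(|t|)+O(h)$. By (7), this is a Lipschitz function of $\pi(t)$ up to an error $O(h)$. As $\beta h=o(v)$,
$$\mathbb E\Delta=\{1+O(\beta)\}\{\pi(t)-\pi(t')\}+o(v).$$
In view of the support of $H$, it follows that
$$|\pi(t)-\pi(t')|>4b(r)\quad\Longrightarrow\quad|\mathbb E\,H(\Delta)|\le2e^{-c\ell^2}/\delta_0=o(1).\tag{17}$$

Now split the pairs according to the dyadic size of $r$, for which there are $O(\ell)$ possibilities. Use (14), (16) and (17), together with $r^{d-1}\lesssim r$. With $r_0=\ell/\sqrt M$, the integral in (15) is at most $o(1)$ plus a constant times
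$$\sum_{r\text{ dyadic}}\Big(\ell\sqrt r+\frac{\ell^2}{\sqrt M}\Big)\min\{1,(r_0/r)^2\}\lesssim\ell\sqrt{r_0}+\frac{\ell^3}{\sqrt M}=\ell^{-1/4}+\ell^{-1/2}.$$
This tends to zero. ∎

**Lemma 5 (fine scales).** *$\mathbb E\|\mu^E_\omega-\mu^E_\omega*k_{\delta_0}\|\lesssim v+M^{-1/2}$, uniformly in $\omega$.*

*Proof.* Cut $J$ into intervals of length of order $v^2$. The possible jump points of $f$ form a non-random set of size $O(1/v)$. The intervals meeting this set have total length $O(v)$, and we discard them. On the others $|f''|\lesssim1$, and at the midpoint
$$f'=\text{a non-random term}+\sum_{s\in E}w_t(s)\langle s-\nabla a(t),t\rangle.$$
By (6), $\gtrsim1/v$ of the coefficients have modulus $\gtrsim v$.

We use the Kolmogorov–Rogozin inequality (Petrov 1975, Ch. III) in the following form. Suppose that $N$ of the terms in an independent sum each take two values at least $c$ apart, with probabilities $\beta\le\frac12$ and $1-\beta$. Then the sum falls in a given interval of length $L\ge c$ with probability $\lesssim L/(c\sqrt{N\beta})$. So $|f'|\le v$ at the midpoint with probability $O(M^{-1/2})$. Discard these intervals too.

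On each remaining interval, $|f'|\ge v/2$ throughout. The image of $q\,du$ then has density $(q/|f'|)\circ f^{-1}$, whose variation on $\mathbb R$ is $O(1/v)$. Convolution with $k_{\delta_0}$ changes this image by $O(\delta_0/v)$ in norm. There are $O(v^{-2})$ intervals, so the total change is $O(v)$. ∎

Lemmas 2, 4 and 5 and the triangle inequality prove (10).

**Removing the randomness.** Take compact sets $\mathcal K_j$ whose interiors increase to $\mathbb T$. Fix $j\ge2$, and use $\mathcal K=\mathcal K_j$ and $K=j$ above. Let $\mathcal X_n=\{x:\hat\theta_x\in\mathcal K_j\}$, which is finite. For $x\in\mathcal X_n$, the variable $Z(x)$ depends only on the part of $E$ within $C_j\sqrt n$ of $x$.

Tile $\mathbb Z^d$ by cubes of side $\lceil\sqrt n\rceil$, and draw $E$ only in the finitely many cubes within $C_j\sqrt n$ of $\mathcal X_n$. Call such a cube $V$ *bad* if
$$|E\cap V|>2M\qquad\text{or}\qquad\sum_{x\in V\cap\mathcal X_n}Z(x)>n^{d/2}/j.$$
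By Chebyshev's inequality, Markov's inequality and (10), the probability that $V$ is bad tends to zero uniformly in $V$.

The local lemma (Erdős and Lovász 1975) concerns finitely many events, each of probability at most $p$ and each mutually independent of all but at most $m\ge1$ of the others. If $4pm\le1$, then with positive probability none occurs. Here $m$ depends on $j$ but not on $n$. So there is $n_j$ such that, for all $n\ge n_j$, some $E$ has no bad cube. Let $j=j(n)\to\infty$ so slowly that $n\ge n_{j(n)}$, and let $E_n$ be such a set. For the finitely many remaining $n$, take $E_n=\varnothing$.

For (a), the inequalities follow from $R^2\le R$. The Edgeworth expansion gives $p_\theta(y)\lesssim h^d$, locally uniformly in $\theta$. Applying this at the parameter obtained by moving $\theta$ a distance $h$ in the direction of $y-n\nabla A(\theta)$, we get
$$p_\theta(y)\lesssim h^d\exp\{-h\,|y-n\nabla A(\theta)|\}.$$
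Each cube holds at most $2M$ points of $E_n$. Summing over cubes gives $\mathsf P_\theta(E_n)\lesssim Mh^d$.

For (b), fix $\Theta$. With probability arbitrarily close to one, $X$ lies in $\mathcal X_n\setminus E_n$ and in one of a bounded number of cubes. No cube is bad and $p_\Theta\lesssim h^d$, so the expectation of $Z(X)$ on this event is $O\{1/j(n)\}$. Thus $Z(X)\to0$ in probability. Since $K=j(n)\to\infty$, we also have $\mathsf G(\mathcal A)\to1$ and $\|\mu-\mathsf{Unif}(0,1)\|\to0$. This proves (b).

Part (c) follows from (b) and Lemma 1(b). ∎

## References

Berman, S. M. (1969). Local times and sample function properties of stationary Gaussian processes. *Trans. Amer. Math. Soc.*, 137:277–299.

Bhattacharya, R. N. and Rao, R. R. (1976). *Normal Approximation and Asymptotic Expansions*. Wiley.

Blaker, H. (2000). Confidence curves and improved exact confidence intervals for discrete distributions. *Canad. J. Statist.*, 28:783–798.

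Córdoba, A. (1977). The Kakeya maximal function and the spherical summation multipliers. *Amer. J. Math.*, 99:1–22.

Erdős, P. and Lovász, L. (1975). Problems and results on 3-chromatic hypergraphs and some related questions. In *Infinite and Finite Sets*, 609–627. North-Holland.

Kaufman, R. (1968). On Hausdorff dimension of projections. *Mathematika*, 15:153–155.

Kim, J. and Zhai, P. S. (2026). Possibilistic radial transport for approximate IM inference. arXiv:2610.09956.

Martin, R. (2025). No-prior Bayes reIMagined: probabilistic approximations of possibilistic inferential models. arXiv:2503.19748.

Martin, R. and Liu, C. (2013). Inferential models: a framework for prior-free posterior probabilistic inference. *J. Amer. Statist. Assoc.*, 108:301–313.

Martin, R. and Patel, S. S. (2026). Probabilistic approximations of possibility measures and fiducial inference for discrete models. arXiv:2611.39950.

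Martin, R. and Williams, J. P. (2025). Asymptotic efficiency of inferential models and a possibilistic Bernstein–von Mises theorem. arXiv:2412.15243.

Petrov, V. V. (1975). *Sums of Independent Random Variables*. Springer.

Raner, M. (2026). Efficient inferential models and their fiducial connections. arXiv:2611.32930.

Thulin, M. and Zwanzig, S. (2017). Exact confidence intervals and hypothesis tests for parameters of discrete distributions. *Bernoulli*, 23:479–502.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
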